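# Chaos in the Weight Norm Accelerates MCA Algorithms with Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for minor component analysis (MCA) with a constant learning rate keep that rate small enough for the weight vector to converge. The error then decays no faster than $(1-2\gamma)^k$, where $\gamma$ is the relative eigenvalue gap. We prove that rules of the same kind become much faster when the weight norm is allowed to move chaotically. Without momentum or a step-size schedule, the direction converges at the asymptotic rate $\exp(-\kappa k\sqrt\gamma)$, with $\kappa>0$ an absolute constant. This is the order of Chebyshev iteration. The rate holds with probability tending to one as the scale of a random initial vector tends to zero. The result covers an inverse-free rule for minor generalized eigenvectors. For most constant learning rates in an explicit interval, it also covers the unmodified deterministic forms of OJA+, Oja's rule, and gradient descent for rank-one matrix approximation.

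*Keywords:* minor component analysis, generalized eigen-decomposition, constant learning rate, acceleration, chaos

## 1. Introduction

Neural MCA algorithms with constant learning rates are usually studied through their deterministic discrete-time (DDT) systems, in which each sample matrix is replaced by the covariance matrix [1–3]. Gao, Ye, Li and Xia [1] prove global convergence of their GM algorithm in three steps: the norm is bounded, the direction converges, and the norm converges.

The third step limits the speed. Once the norm has settled, the rule is a power iteration with a fixed shift, and its convergence exponent is at most of order $\gamma$ (Proposition 1). Only the direction is needed to identify an eigenvector. We therefore ask what a single neuron with a constant learning rate can achieve when the third step is given up.

Chaos at large learning rates is known for Oja's rule [2] and for gradient descent on quartic objectives [4,5]. The exponent $\sqrt\gamma$ is known to be attainable with momentum [6], Chebyshev step sizes [7], or step sizes distributed by an arcsine law [8,9]. See [10] for a recent nonconvex extension of the Chebyshev schedule. In all of these methods the acceleration is designed into the iteration. Fast chaotic behavior has also been observed for adaptive step sizes [11]. The closest constant-step result that we know is [12], where a large step accelerates regularized logistic regression on separable data and the iterates converge after a transient. To our knowledge, no accelerated rate has been proved for a constant-step, momentum-free eigenvector rule.

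We prove such a rate. The result has three features.

1. The chaotic norm generates the accelerating sequence of shifts by itself.
2. The effect is present in classical rules, with no change other than the value of the learning rate.
3. With a Rayleigh quotient term, as in [1], the effect extends to matrix pencils and needs only bounds on the gap and the spread of the spectrum.

The proof uses standard tools of one-dimensional dynamics [13]. Lemma 1 is a uniform version of an estimate of Nowicki and van Strien [14]. The use of convex densities goes back to Misiurewicz [15]. Passing from transverse exponents to a basin of positive measure is the idea of [16]. The main new step is Lemma 3, which compares the statistics of the norm with the arcsine law.

Section 2 gives the rules and Section 3 proves the rate. Section 4 compares it with the convergent regime, and Section 5 concludes.

## 2. The Algorithm

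Let $A$ be symmetric and $B$ positive definite, both of order $n\ge2$. Let the pencil $(A,B)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n$, and let $\phi$ be a unit eigenvector for $\lambda_n$. Write $\theta(k)$ for the angle between $w(k)$ and the line through $\phi$. We measure speed by the exponent

$$R=\limsup_{k\to\infty}\frac1k\log\tan\theta(k).$$

With $w=w(k)$ and $\beta(w)=w^TAw/w^TBw$, our main rule is

$$w(k+1)=w-\eta\,(Aw-\beta(w)Bw)+\mu\,(1-\|w\|^2)\,w. \tag{1}$$

It combines a residual step with the usual norm stabilizer. What is new is the choice of the constant $\mu$.

For $B=I$ we also consider two classical rules:

$$w(k+1)=w-\eta\,\big(Aw-\sigma(1-\|w\|^2)w\big), \tag{2}$$

$$w(k+1)=w-\eta\,\big(Aw-(w^TAw+1-\|w\|^2)w\big). \tag{3}$$

Rule (2) is gradient descent on $\frac12w^TAw+\frac\sigma4(\|w\|^2-1)^2$ with $\sigma>0$ [17]. Rule (3) is OJA+ [18], and for it we set $\sigma=1$.

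Put $\Sigma=\sigma I-A$. Then (2) is gradient descent on $\frac14\|\Sigma-vv^T\|_F^2$ in the variable $v=\sqrt\sigma\,w$, and (3) is Oja's principal component rule for $\Sigma$. The results below therefore cover principal components too.

All three rules have the form

$$w(k+1)=H(w)-q(w)\,w. \tag{4}$$

Here $q$ is a quadratic form with $q(\phi)>0$. The map $H$ is smooth away from $0$, satisfies $H(sw)=sH(w)$ for real $s\neq0$, and has $H(\phi)=m\phi$. The derivative $DH(\phi)$ is symmetric, and we denote its eigenvalues on $\phi^\perp$ by $mt_1,\dots,mt_{n-1}$. Specifically:

- For (1), $m=1+\mu$ and $DH(\phi)=mI-\eta(A-\lambda_nB)$.
- For (2) and (3), with $\sigma>\lambda_n$, we have $m=1+\eta(\sigma-\lambda_n)$ and $H=I+\eta\Sigma$.

Write $w=\sqrt{m/q(\phi)}\;x\,(\phi+\xi)$ with $\xi\perp\phi$, so that $\tan\theta=\|\xi\|$. Near $[0,1)\times\{0\}$, rule (4) becomes a smooth map

$$F(x,\xi)=\big(x\,a(x,\xi),\;L(x)\xi+O(\|\xi\|^2)\big), \tag{5}$$

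where

$$x\,a(x,0)=f(x):=mx(1-x^2),\qquad L(x)=\operatorname{diag}\Big(\frac{t_i-x^2}{1-x^2}\Big).$$

The positive fixed point of $f$ loses stability at $m=2$. We go well beyond that value and take

$$m=(1-\delta)\,m_*,\qquad m_*=\tfrac{3\sqrt3}{2}\approx2.598, \tag{6}$$

with $\delta>0$ small.

**Remark 1.** The numbers $x(k)^2$ are the roots of the polynomial filter applied to the unwanted components. Under (6) they range up to $(1-\delta)^2$. Because $f$ has a quadratic maximum, they accumulate there with an inverse square root density, as Chebyshev nodes do. The next section makes this precise.

## 3. Theoretical Analysis

The analysis has three steps. We describe the distribution of the orbits of $f$, deduce the mean contraction of $\xi$, and then return to the coupled system.

The critical point of $f$ is $c_0=1/\sqrt3$. Put $c_j=f^j(c_0)$ and $D_j=|(f^j)'(c_1)|$. Then $c_1=1-\delta$ and $0<c_2\le6\delta$. The map $f$ is unimodal on $[0,1]$, and its Schwarzian derivative is $-6(1+6x^2)/(1-3x^2)^2<0$.

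We use two published facts about smooth unimodal maps with negative Schwarzian derivative and a nondegenerate critical point.

**Fact A** (Jakobson, Benedicks–Carleson; see [13, Section V.6] and [19]). Suppose that, at one parameter of a smooth family, the critical orbit lands on a repelling fixed point, and that this relation is unfolded with nonzero speed. Then there are $K>0$ and $\Lambda>1$ such that the parameters satisfying

$$D_j\ge K\Lambda^j\quad\text{for all }j\ge0 \tag{7}$$

have Lebesgue density one at that parameter.

At $\delta=0$ we have $c_2=0$, $f'(0)>1$ and $dc_2/d\delta\ne0$, so Fact A applies on the side $\delta>0$. We fix $K\le1$ and $\Lambda\le3/2$ accordingly, and call $\delta$ *admissible* if (7) holds. Admissibility is a property of the number $\delta$ alone.

**Fact B** ([13, Chapter V] and [14]). Under (7), $f$ has an absolutely continuous invariant probability $\nu$ with $\chi_0=\int\log|f'|\,d\nu>0$. The time averages of any $\nu$-integrable function converge to its $\nu$-integral from Lebesgue almost every starting point.

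It is convenient to use the coordinate $z\in[-\pi/2,\pi/2]$ given by

$$x=\tfrac2{\sqrt3}\sin\big(\tfrac z3+\tfrac\pi6\big),\qquad\text{so that}\qquad f(x)=c_1\cos z. \tag{8}$$

Lengths in $x$ and in $z$ agree up to an absolute factor. Let $\nu_k$ be the law of $f^k(x)$ when $z$ is uniform, and let $V_\tau=\{|z|<\pi/2-\tau\}$.

**Lemma 1.** There is an absolute constant $M$ such that $\nu_k(J)\le M|J|^{1/2}$ for all small admissible $\delta$, all $k$ and all intervals $J$.

*Proof:* See the Appendix.

**Lemma 2.** Fix a small $\tau>0$. For all sufficiently small admissible $\delta$ and all $k\ge1$, the restriction of $\nu_k$ to $V_\tau$ equals $G(z)\,dz+\nu_k'$, where:

(i) $G$ is a finite sum of functions $|g'|/\pi$, with each $g$ an inverse branch of $f^k$ on $V_\tau$ written in the coordinate $z$. Moreover $G''\ge G/36$.

(ii) $\nu_k'\ge0$, and $\nu_k'(J)\le C_\tau|J|^{1/2}\sqrt\delta\,\log(1/\delta)$ for every interval $J\subset V_{2\tau}$.

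*Proof:* See the Appendix.

Thus the distribution has a strictly convex density, up to a small remainder. This is enough to compare it with the arcsine law.

**Lemma 3.** There are absolute constants $\delta_0,\kappa_0>0$ such that, for admissible $\delta\le\delta_0$ and $0\le t\le(1-\delta)^2$,

$$-\infty<\chi(t):=\int\log\frac{|t-x^2|}{1-x^2}\,d\nu(x)\le-\kappa_0\big(\sqrt\delta+1-t\big).$$

*Proof:* See the Appendix.

**Lemma 4.** Let $\delta\le\delta_0$ be admissible, let $0\le t_i\le(1-\delta)^2$ for all $i$, and put $\bar\chi=\max_i\chi(t_i)$. Fix $0<x_*\le1/2$. For a $C^1$ map $\Gamma:[0,x_*]\to\phi^\perp$, consider the set of $s$ for which the $F$-orbit of $(s,\Gamma(s))$ has $R\le\bar\chi$. The measure of this set tends to $x_*$ as $\|\Gamma\|_{C^1}\to0$.

*Proof:* See the Appendix.

Call a vector $u$ *attracted* if $H^k(u)/\|H^k(u)\|$ is defined for all $k$ and converges to $\phi$ or to $-\phi$. From now on,

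$$w(0)=\rho\,w_0,$$

where $w_0$ is any random vector with a density.

**Theorem 1.** Let rule (4) satisfy (6) with an admissible $\delta\le\delta_0$. Suppose that $0\le t_i\le(1-\delta)^2$ for all $i$, and that almost every vector is attracted. Then

$$\lim_{\rho\to0}\Pr\big[R\le-\kappa_0\sqrt\delta\,\big]=1. \tag{9}$$

*Proof:* Fix an attracted $u$. Since (4) is odd, we may assume that the limit is $\phi$. Take $w(0)=su$ with $s>0$.

For fixed $k$, the vector $w(k)/s$ extends to a smooth even function of $s$ near $0$, with value $H^k(u)$ at $0$. Hence, for a large $k_0$, the points $w(k_0)$ with small $s$ form a graph $\xi=\Gamma_{k_0}(x)$ over an interval with left end $0$. Its $C^1$ norm can be made as small as we wish.

We have $a(0,0)=m>2$ and $\|L(0)\|<1$. So there are $x_*\in(0,1/2]$ and $\vartheta<1$ such that, on every graph $\Gamma_k$ of small $C^1$ norm over a subinterval $[0,x']\subset[0,x_*]$, the map $f_k(x)=x\,a(x,\Gamma_k(x))$ satisfies

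$$f_k'\ge2,\qquad |f_k'(x)-f_k'(0)|\le Cx. \tag{10}$$

The image of the graph, cut off at $x_*$, is a graph $\Gamma_{k+1}$ with

$$\|\Gamma_{k+1}\|_\infty\le\vartheta\|\Gamma_k\|_\infty,\qquad\|\Gamma_{k+1}'\|_\infty\le\tfrac12\|\Gamma_k'\|_\infty+C\|\Gamma_k\|_\infty.$$

Therefore $\Gamma_k$ is eventually defined on all of $[0,x_*]$, and $\|\Gamma_k\|_{C^1}\to0$.

Let $[0,s_k]$ be the set of initial values that is mapped onto $\Gamma_k$. Backward orbits under the maps $f_k$ decrease geometrically. By (10), the map $[0,s_k]\to[0,x_*]$ therefore has distortion bounded independently of $k$. Also $s_k\to0$, and $s_k/s_{k+1}$ is bounded.

Lemmas 3 and 4 now show that the values of $s$ with $R\le-\kappa_0\sqrt\delta$ have density one at $0$. Conditioning on the direction of $w_0$ and applying dominated convergence gives (9). ∎

We first apply Theorem 1 to rule (1).

**Theorem 2.** Assume that $B=I$ or that the eigenvalues of $(A,B)$ are distinct. Let the nonzero eigenvalues of $A-\lambda_nB$ lie in $[h_-,h_+]$ with $h_->0$, and put $\gamma=h_-/h_+$. Choose an admissible $\delta\le\min(\delta_0,\gamma/4)$ and set

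$$\eta=2/h_+,\qquad\mu=(1-\delta)m_*-1.$$

Then rule (1) satisfies (9). For every small $\gamma$ one can take $\delta\ge\gamma/8$, which gives $R\le-\kappa_0\sqrt{\gamma/8}$. The same two constants $\eta,\mu$ work for all such pencils in all dimensions.

*Proof:* Since $2<m<3$, we have $0<t_i\le1-2\gamma/3\le(1-\delta)^2$. Fact A supplies admissible values in $[\gamma/8,\gamma/4]$ when $\gamma$ is small. It remains to show that almost every vector is attracted.

Put $\alpha=\eta/m$, so that $\alpha h_+<1$. Up to a positive factor, $H$ sends $u$ to

$$u'=u-\alpha r,\qquad r=Qu,\qquad Q=A-\beta(u)B.$$

Suppose first that $B=I$. The ratio of the $i$th to the $n$th eigencomponent is multiplied by $(t_i+b)/(1+b)$, where $b=\alpha(\beta(u)-\lambda_n)\in[0,1]$. The $n$th component keeps its sign. Hence every $u$ not orthogonal to $\phi$ is attracted.

In general, $r\perp u$ and $Q\preceq h_+I$. Thus $u'\ne0$ and

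$$u'^TQu'=-2\alpha\|r\|^2+\alpha^2r^TQr\le-\alpha\|r\|^2.$$

So $\beta$ decreases, and the residuals and steps of the normalized iteration tend to zero. There are finitely many unit eigenvectors, so the normalized iteration converges to one of them.

At an eigenvector for $\lambda_j$, the derivative of the normalized map is $I-\alpha(A-\lambda_jB)$ on the tangent space. It is positive definite, and it has an eigenvalue larger than $1$ if $j\neq n$. By the center-stable manifold theorem [20], the orbits that stay near such an eigenvector start in a null set. The normalized map is real analytic and its Jacobian is not identically zero, so preimages of null sets are null. Hence almost every vector is attracted. ∎

The classical rules need no modification.

**Theorem 3.** Consider rule (2) or rule (3) with $\lambda_1\le\sigma$, and put $\gamma=(\lambda_{n-1}-\lambda_n)/(\sigma-\lambda_n)$. Consider the constant learning rates

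$$\eta=\frac{(1-\delta)m_*-1}{\sigma-\lambda_n},\qquad\frac\gamma8\le\delta\le\frac\gamma4. \tag{11}$$

For all but a fraction $\varepsilon(\gamma)$ of this interval,

$$\lim_{\rho\to0}\Pr\big[R\le-\kappa_0\sqrt{\gamma/8}\,\big]=1.$$

Here $\varepsilon$ is a universal function, and $\varepsilon(\gamma)\to0$ as $\gamma\to0$.

*Proof:* The matrix $H=I+\eta\Sigma$ is positive definite, and its largest eigenvalue $m$ is simple. So every vector not orthogonal to $\phi$ is attracted. For small $\gamma$,

$$0<t_i\le1-\gamma\,\frac{m-1}m\le1-\frac\gamma2\le(1-\delta)^2.$$

Apply Theorem 1 to the admissible values of $\delta$. By Fact A, the remaining values form a vanishing fraction of (11). ∎

**Remark 2.** The eigenvalue is still available, although the norm no longer encodes it. Since $\beta(w(k))-\lambda_n=O(\theta(k)^2)$, the Rayleigh quotient converges with twice the exponent.

**Remark 3.** Admissible values can be given explicitly. Choose $\delta$ so that $c_2<\dots<c_{j-1}<c_0$ and $c_j$ is the positive fixed point of $f$. For each large $j$, the intermediate value theorem gives such a $\delta$, of order $m_*^{-j}$. Then $|f'|\ge3/2$ along the whole orbit of $c_1$, so (7) holds.

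**Remark 4.** The proof of Theorem 1 works on each attracted ray separately and is not specific to eigenproblems. Let $\mathcal L$ be a smooth loss with $\mathcal L(sw)=\mathcal L(w)$ and a nondegenerate minimum on the sphere. Take

$$H(w)=mw-\eta\|w\|^2\nabla\mathcal L(w),\qquad q(w)=(m-1)\|w\|^2.$$

Use the constants of Theorem 2, with $h_\pm$ bounding the tangential Hessian at the minimum. This gives an exponent of order $\sqrt{h_-/h_+}$ on every attracted ray.

## 4. Comparisons

We compare the algorithms analytically. Let $B=I$ and $\gamma=(\lambda_{n-1}-\lambda_n)/(\lambda_1-\lambda_n)<1/2$.

**Proposition 1.** Consider any rule $w(k+1)=(s(w)I-\alpha(w)A)w$ with scalar functions $s$ and $\alpha$. Suppose that $w(k)$ converges to a nonzero multiple of $\phi$ at which $s$ and $\alpha$ are continuous. Suppose also that its components in the eigenspaces of $\lambda_1$ and $\lambda_{n-1}$ never vanish. Then $R\ge\log(1-2\gamma)$.

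*Proof:* At the limit, $s-\alpha\lambda_n=1$. The multiplier of the $i$th component therefore tends to $1-\alpha(\lambda_i-\lambda_n)$. Convergence of the first component forces $0\le\alpha\le2/(\lambda_1-\lambda_n)$. The limiting multiplier for $i=n-1$ is then at least $1-2\gamma$. ∎

Proposition 1 applies to the first-component GM rule of [1], and to (1)–(3) whenever their weights converge. In the following table we take $\sigma=\lambda_1$ for (2) and (3).

| Method | Coefficients | Exponent $-R$ |
|---|---|---|
| GM or (1)–(3), convergent weights | constant | at most $2\gamma+O(\gamma^2)$ |
| (1)–(3), as in Theorems 2 and 3 | constant | at least $\kappa_0\sqrt{\gamma/8}$ |
| Chebyshev iteration | scheduled | $2\sqrt\gamma+O(\gamma)$ |

By the minimax property of Chebyshev polynomials, no polynomial filter improves on the order $\sqrt\gamma$ uniformly over $[\lambda_{n-1},\lambda_1]$.

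## 5. Conclusions

The slow rate of single-neuron DDT systems comes from requiring the norm to converge. When the norm moves chaotically, the same rules attain the Chebyshev order with constant coefficients.

The theorems are asymptotic. They do not quantify the required initial scale or the length of the transient, and they do not assert convergence from every initial vector. They concern DDT systems, so the effect of sampling noise remains open.

## Appendix

In the proofs of Lemmas 1–3, $C$ denotes an absolute constant and $C_\tau$ a constant depending only on $\tau$. We use two standard devices.

*Distortion.* The Schwarzian derivative $Sg=g'''/g'-\frac32(g''/g')^2$ satisfies

$$S(g\circ\tilde g)=(Sg\circ\tilde g)\,\tilde g'^2+S\tilde g,\qquad(|g'|^{-1/2})''=-\tfrac12|g'|^{-1/2}Sg.$$

An inverse branch $g$ of an iterate of $f$ on an open interval $V$ has $Sg\ge0$. Hence $|g'|^{-1/2}$ is positive and concave. If $y$ is at distance at least $\vartheta|V|$ from both ends of $V$, then for every $y'\in V$,

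$$|g'|\le\vartheta^{-2}|g'(y')|\quad\text{on the segment from $y$ to $y'$}. \tag{12}$$

*Pull-backs.* The two inverse branches of $f$ are defined on $(-1/2,c_1)$. They take values in $(-1/2,\infty)$ and map $[0,c_1)$ into $[0,1]$.

Let $x\in[0,1]$, and let $V\subset(-1/2,\infty)$ be an open interval containing $f^k(x)$. We can pull $V$ back along the orbit of $x$ as long as the current interval omits $c_1$. There are two possibilities.

- We obtain an inverse branch of $f^k$ on $V$.
- The interval is *blocked at* some $j\le k$, meaning that after $j-1$ steps it contains $c_1$.

In the second case $c_j\in V$ and $f^{k-j+1}(x)=g_j(f^k(x))$. Here $g_j$ is the inverse branch of $f^{j-1}$ on $V$ with

$$g_j(c_j)=c_1,\qquad|g_j'(c_j)|=1/D_{j-1}.$$

This branch does not depend on $x$.

**Proof of Lemma 1:**

Put $P_k(u)=\nu_k([c_1-u,c_1])$. Fix $y_0\in[0,1]$ and $0<\ell\le1/10$, and write $I_r=(y_0-r,y_0+r)$. Let $r$ range over those of $\ell,2\ell,4\ell,\dots$ that do not exceed $1/10$.

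Classify the points $x$ with $f^k(x)\in I_\ell$ by the smallest $r$ for which $I_{2r}$ is blocked, and by the index $j$ of the block. By (12), $g_j(I_r)$ lies within $48r/D_{j-1}$ of $c_1$. If $r=\ell$, the class therefore has measure at most $P_{k-j+1}(48r/D_{j-1})$.

If $r>\ell$, each point of the class lies in $g(I_\ell)$ for an inverse branch $g$ of $f^k$ on $I_r$. By (12),

$$|g(I_\ell)|\le C\,\frac\ell r\,\big|g(I_r\cap[0,\infty))\big|.$$

The intervals on the right are disjoint subintervals of $[0,1]$, and $f^{k-j+1}$ maps them into $g_j(I_r)$. The same comparison shows that the points that are never blocked have measure at most $C\ell$. Hence

$$\nu_k(I_\ell)\le C\ell+C\sum_r\frac\ell r\sum_{\substack{1\le j\le k\\|c_j-y_0|<2r}}P_{k-j+1}\Big(\frac{48r}{D_{j-1}}\Big). \tag{13}$$

We prove by induction that $P_i(u)\le M_0\sqrt u$ for all $i\ge1$, with $M_0$ a large absolute constant. Assume this for $1\le i\le k$, which is vacuous when $k=0$.

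Take $y_0=c_0$ and put $d_j=|c_j-c_0|$. Since $D_j\le Cd_jD_{j-1}$, inequality (13) gives

$$\nu_k(I_\ell)\le C\ell+CM_0\ell\sum_{j:\,d_j<1/5}D_j^{-1/2}\sum_{r>d_j/2}\Big(\frac{d_j}r\Big)^{1/2}.$$

The inner sum is bounded because $r$ is dyadic. Since $c_1=1-\delta$ and $c_j\le6\delta\,3^{j-2}$ for $j\ge2$, the first $j\ge1$ with $d_j<1/5$ tends to infinity as $\delta\to0$. By (7), the outer sum tends to zero.

For small $\delta$ we thus have $\nu_k(I_\ell)\le M_0\ell$. This bound is trivial for $\ell>1/10$ once $M_0\ge10$. Finally,

$$c_1-f(x)=m(x-c_0)^2(x+2c_0)\ge(x-c_0)^2\quad\text{on }[0,1].$$

So $P_{k+1}(u)\le\nu_k(I_{\sqrt u})\le M_0\sqrt u$, which completes the induction.

For arbitrary $y_0$, inequalities (13) and (7) now give

$$\nu_k(I_\ell)\le C\ell+C\ell\sum_rr^{-1/2}\le C\sqrt\ell.\qquad∎$$

**Proof of Lemma 2:**

Let $\nu_k'$ be the contribution of the points for which $V=V_\tau$ is blocked. The remaining points give a density $G$ of the stated form.

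(i) Put $v=z/3+\pi/6$ and $p=\sqrt3c_1/2$. By (8), the inverse branches of $f$ in the coordinate $z$ are $g=\pm\arccos(p^{-1}\sin v)$. Thus

$$|g'|=\tfrac13b^{-1/2},\qquad b=1-(1-p^2)\sec^2v\in(0,1).$$

Since $1-p^2\ge1/4$, we have $d^2b/dz^2\le-1/18$. Therefore

$$Sg=-2\,\frac{(b^{1/4})''}{b^{1/4}}\ge-\frac{b''}{2b}\ge\frac1{36}.$$

By the chain rule, the same bound holds for every inverse branch of $f^k$ with $k\ge1$. In particular, (12) is valid in the coordinate $z$. Also $|g'|''\ge|g'|\,Sg\ge|g'|/36$, and summing over the branches proves (i).

(ii) Suppose that $V$ is blocked at $j$, and put $W=g_j(V)$. We claim that $|W|\le C_\tau\delta$.

For small $\delta$, neither $c_1$ nor $c_2$ lies in $V$, so $j\ge3$. The interval $W$ contains $c_1$ and omits $c_0$. It also omits $1$, because $0\notin V$. Hence $W\subset(c_0,1)$.

Let $e_0=c_0>e_1>\cdots$ be the backward orbit of $c_0$ under the left branch. From $e_i=me_{i+1}(1-e_{i+1}^2)$ we get $e_i\le me_{i+1}$ and $e_i\le Cm^{-i}$. The interval $f(W)$ contains $c_2$. It omits $e_0,\dots,e_{j-3}$, which are critical points of $f^{j-2}$.

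Since $c_j\in V$ and $c_j\le m^{j-2}c_2$, we have $e_{j-3}\le C_\tau\delta$. The smallest of $e_0,\dots,e_{j-3}$ that exceeds $c_2$ is either $e_{j-3}$ or at most $mc_2$. Hence $f(W)\subset(0,C_\tau\delta)$. The claim follows because $f(x)\ge1-x$ on $(c_0,1)$.

The claim and (7) give $\inf_V|g_j'|\le C_\tau\min(\delta,\Lambda^{-j})$. For $J\subset V_{2\tau}$, Lemma 1 and (12) then yield

$$\nu_k'(J)\le\sum_j\nu_{k-j+1}(g_j(J))\le C_\tau|J|^{1/2}\sum_j\min(\delta,\Lambda^{-j})^{1/2}.$$

The last sum is at most $C\sqrt\delta\log(1/\delta)$. ∎

**Proof of Lemma 3:**

Put $\omega=1-t$ and $y(z)=1-c_1^2\cos^2z\in[\sin^2z,1]$. Define

$$\psi(z)=\log\frac{|t-c_1^2\cos^2z|}{1-c_1^2\cos^2z}=\log\Big|1-\frac\omega{y(z)}\Big|.$$

By Fact B, the Cesàro averages of $\nu_k$ converge weakly to $\nu$. Lemma 1 makes logarithmic singularities uniformly integrable. So $\chi(t)$ is finite, and by invariance and (8) it equals $\int\psi\,d\nu$. It therefore suffices to bound $\int\psi\,d\nu_k$ for all $k\ge1$.

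*The arcsine integral.* The mean of $\log|s-c_1^2\cos^2z|$ over $z$ equals $\log(c_1^2/4)$ for $0\le s\le c_1^2$. For $s\ge c_1^2$ it equals $2\log\frac{\sqrt s+\sqrt{s-c_1^2}}2$. Hence

$$\int_{-\pi/2}^{\pi/2}\psi\,dz=-2\pi\operatorname{artanh}\sqrt{1-c_1^2}\le-2\pi\sqrt\delta. \tag{14}$$

The even function $\psi$ is positive exactly where $y<\omega/2$. This set has the form $|z|<z_0$, with $0\le z_0\le\pi/4$.

*Size of $G$.* By Lemma 1, fix an absolute $\tau_1\le\pi/8$ with $\nu_k(V_{\tau_1})\ge3/4$. Apply Lemma 2 with some $\tau\le\tau_1/2$, to be fixed below. For small $\delta$, the integral of $G$ over $V_{\tau_1}$ lies in $[1/2,1]$. By (12),

$$C^{-1}\le G\le C\quad\text{on }V_{\tau_1}, \tag{15}$$

with $C$ independent of $\tau$.

*The convex part.* The function $\bar G(z)=(G(z)+G(-z))/2$ is even and convex, so it is nondecreasing in $|z|$. Write

$$\int_{V_\tau}\psi G\,dz=\bar G(z_0)\int_{V_\tau}\psi\,dz+\int_{V_\tau}\psi\,\big(\bar G-\bar G(z_0)\big)\,dz. \tag{16}$$

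The last integrand is nonpositive everywhere, since its two factors have opposite signs.

On $\pi/3\le z<3\pi/8$, Lemma 2(i) and (15) give $\bar G(z)-\bar G(z_0)\ge C^{-1}$. There we also have $3/4\le y\le1$. So $|1-\omega/y|\le\max(1-\omega,1/3)$, which implies $\psi\le-\omega$. The last integral in (16) is therefore at most $-\omega/C$.

Outside $V_\tau$ we again have $y\ge3/4$. If $\omega\le1/2$, then $|\psi|\le C\omega$ there. For every $\omega$, the $L^2$ norm of $\psi$ there is bounded by an absolute constant. In either case, the integral of $|\psi|$ outside $V_\tau$ is at most $C\omega\sqrt\tau$.

Fix $\tau$ to be a sufficiently small absolute constant. Then (14)–(16) give

$$\int_{V_\tau}\psi G\,dz\le-C^{-1}\big(\sqrt\delta+\omega\big). \tag{17}$$

*The remainder.* The mass outside $V_\tau$ contributes a nonpositive amount. For $s>0$, the set $\{\psi>s\}$ is an interval inside $|z|<\pi/4$, of length at most $\pi\sqrt\omega\,e^{-s/2}$. Integrating Lemma 2(ii) over $s$ gives

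$$\int\psi\,d\nu_k'\le C\omega^{1/4}\sqrt\delta\log\frac1\delta\le C\delta^{1/8}\log\frac1\delta\cdot\big(\sqrt\delta+\omega\big).$$

The last step uses $\omega^{1/4}\delta^{3/8}\le\omega+\sqrt\delta$. For small $\delta$, this remainder is at most half the size of the bound in (17). ∎

**Proof of Lemma 4:**

Constants may now depend on the rule and on the set $E$ below, but not on $\Gamma$ or on time. Let $\|\Gamma\|_{C^1}\le\epsilon$. Choose $0<\kappa\le\chi_0$ with $20\kappa\le-\bar\chi$.

Write $x_k=f^k(x)$ and $\Delta_k=(f^k)'(x)$. By Fact B and Egorov's theorem, there is a compact $E\subset(0,x_*)$, of measure as close to $x_*$ as we wish, on which the time averages defining $\chi_0$ and all $\chi(t_i)$ converge uniformly. We choose $E$ to avoid the countably many orbits that meet a singularity of these logarithms. For $x\in E$ and $l\le k$ we then have

$$\|L(x_{k-1})\cdots L(x_l)\|\le Ce^{2\kappa l-19\kappa(k-l)},\qquad|\Delta_l/\Delta_k|\le Ce^{2\kappa l}. \tag{18}$$

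In particular, $|x_k-c_0|\ge C^{-1}e^{-2\kappa k}$.

*Shadowing.* Fix $x\in E$ and a horizon $N$. Consider sequences $d_0,\dots,d_N$ satisfying

$$|d_k|\le\epsilon^{2/3}e^{-5\kappa k}. \tag{19}$$

Let $F_1,F_2$ be the components of $F$. Define $\xi_0=\Gamma(x+d_0)$ and $\xi_{k+1}=F_2(x_k+d_k,\xi_k)$. Then

$$\xi_{k+1}=L(x_k)\xi_k+O\big((|d_k|+\|\xi_k\|)\|\xi_k\|\big). \tag{20}$$

For small $\epsilon$, variation of constants, (18) and induction give $\|\xi_k\|\le C\epsilon e^{-19\kappa k}$. Consequently

$$\varrho_k:=F_1(x_k+d_k,\xi_k)-x_{k+1}-f'(x_k)d_k=O(\epsilon e^{-10\kappa k}).$$

Define a continuous map on the box (19) by

$$\hat d_k=-\sum_{l=k}^{N-1}\varrho_l\,\Delta_k/\Delta_{l+1}.$$

By (18), $|\hat d_k|\le C\epsilon e^{-8\kappa k}$, so the box is mapped into itself. Brouwer's theorem gives a fixed point, which satisfies $d_N=0$ and $d_{k+1}=f'(x_k)d_k+\varrho_k$.

Let $X_k(s)$ denote the first coordinate of $F^k(s,\Gamma(s))$. We have found $s=x+d_0$ such that $X_k(s)=x_k+d_k$ for $k\le N$, and $X_N(s)=f^N(x)$.

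*Derivatives.* Along this orbit put $p_k=X_k'(s)/\Delta_k$ and $\zeta_k=\|\partial_s\xi_k\|/|\Delta_k|$. Then $p_0=1$ and $\zeta_0\le\epsilon$. Differentiating (5) and using (18), we obtain

$$|p_{k+1}-p_k|\le Ce^{2\kappa k}\big(\epsilon^{2/3}e^{-5\kappa k}|p_k|+\zeta_k\big),$$

$$\zeta_k\le C\epsilon e^{-19\kappa k}+C\sum_{l<k}e^{4\kappa l-19\kappa(k-l)}\big(\epsilon^{2/3}e^{-5\kappa l}\zeta_l+\epsilon e^{-19\kappa l}|p_l|\big).$$

For small $\epsilon$, induction gives $\zeta_k\le\epsilon^{1/2}e^{-10\kappa k}$ and $|p_k-1|\le C\epsilon^{1/2}$.

*Measure.* Let $S_N$ be the set of $s$ such that, for some $x\in E$, the differences $X_k(s)-f^k(x)$ satisfy (19) for all $k\le N$. These sets are compact and decrease with $N$.

Two distinct points of $E$ with the same image under $f^N$ lie on opposite sides of $c_0$ at some earlier time. For small $\epsilon$, the bound (19) keeps $X_k(s)$ on the same side of $c_0$ as $x_k$. The two points therefore produce distinct values of $s$. By change of variables,

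$$|S_N|\ge\int\sum_{\substack{s\in S_N\\X_N(s)=v}}\frac{dv}{|X_N'(s)|}\ge(1-C\epsilon^{1/2})\int\sum_{\substack{x\in E\\f^N(x)=v}}\frac{dv}{|(f^N)'(x)|}=(1-C\epsilon^{1/2})|E|.$$

The same lower bound holds for $\bigcap_NS_N$. By compactness of $E$, each point of this intersection satisfies (19) for all $k$ with a single $x\in E$.

*The exponent.* Fix such a point and let $0<\kappa'\le\kappa$. The products in (18) are also bounded by $C_{\kappa'}e^{2\kappa'l+(\bar\chi+\kappa')(k-l)}$. The series $\sum_le^{2\kappa'l}(|d_l|+\|\xi_l\|)$ converges. Hence (20) and the discrete Gronwall inequality give $\|\xi_k\|=O(e^{(\bar\chi+\kappa')k})$.

Letting $\kappa'\to0$ gives $R\le\bar\chi$. Letting $\epsilon\to0$, and then $|E|\to x_*$, proves the lemma. ∎
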